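# A Short Proof of the Corrected Error Bound for Linear Abstraction of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstraction of a neural network tells us something about the original only if the two are provably close. Chau, Křetínský and Mohr state such a guarantee for abstractions that replace neurons by linear combinations of other neurons. However, their statement is false as printed, because one assumption lets terms of opposite sign cancel. We give a counterexample with seven neurons, correct that assumption, and prove their bound with the same constants. The proof runs both networks on the original weights and needs a single substitution. It also sharpens the bound. Further, we examine how far the corrected assumption can be weakened.

## 1 Introduction

**Error Bounds for Abstractions.** Linear abstraction [2] shrinks a neural network (NN) by keeping a few *basis* neurons in each layer and simulating the others by linear combinations of them. Each simulation makes a small error, which later layers may amplify. The main theorem of Chau et al. [2, Thm. 1] bounds the resulting output error by a geometric sum. Its proof relies on a one-layer lemma, obtained through a chain of eleven equalities and inequalities between the original and the modified weights.

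**Our Contribution.** We give a proof in which the modified weights are eliminated at the start. If each removed neuron is assigned the value of its linear combination, the abstraction runs on the original weights. Only activations remain to be compared, and this takes one line.

The theorem cannot be proved exactly as printed. Its second assumption controls only errors that are equal at all basis neurons, whereas the proof in [2] applies it to arbitrary errors. We show that the output error can be arbitrarily large while all parameters of the bound stay fixed. We therefore state that assumption for arbitrary errors. The networks, the activation functions, the first assumption and the bound are unchanged.

**Summary.**

- We refute the printed statement, for every choice of norms (Section 3).
- We give a short proof of the corrected statement and sharpen it (Theorem 1, Appendix A).
- We identify cases in which the printed statement does hold, and show that our layer-wise condition cannot be weakened in general (Section 3.2). The proof of Theorem 1 does not depend on this part.

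**Related Work.** Propagating an error through Lipschitz layers by a recurrence is a standard technique, and we use it too. Chau et al. take it from Prabhakar's analysis of approximate bisimulation [8]. Neyshabur et al. [7, Lemma 2] apply it to weight perturbations, and Dong et al. [4, Thm. 3.2] and Suzuki et al. [9] to pruning.

It is also known that changing the outgoing weights amounts to reconstructing the removed activations. This underlies [2, Prop. 1] and the pruning methods of [3, 5, 6]. For single representatives in place of linear combinations, *DeepAbstract* [1, Thm. 1] states an error recurrence in the original weights. Recomputing the activations after each abstracted layer, as in our Proposition 3, appears in [1, 5]. We are not aware of an earlier correction or a second proof of the theorem of [2].

## 2 Preliminaries

We follow the notation of [2]. A network $N$ has layers $1,\dots,L$, where $L\ge2$. On input $\mathbf x$ it computes

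$$\mathbf z^{(1)}=\mathbf x,\qquad \mathbf z^{(\ell+1)}=\phi\big(W^{(\ell)}\mathbf z^{(\ell)}+\mathbf b^{(\ell+1)}\big),\qquad N(\mathbf x)=\mathbf z^{(L)}.$$

The activation function $\phi$ acts on each coordinate and may depend on the layer. We write $\lambda$ for the largest of the Lipschitz constants of these functions. The column $W^{(\ell)}_{*,i}$ holds the outgoing weights of neuron $i$.

**Norms.** The norms are not specified in [2]. We let $\|\cdot\|$ be any $\ell_p$-norm on vectors, $1\le p\le\infty$, and $\|A\|_1$ the sum of the absolute values of the entries of $A$. For $p=\infty$, one may instead take the largest absolute row sum, which gives a stronger result. We set $\|W\|=\max_\ell\|W^{(\ell)}\|_1$. In either case the triangle inequality gives

$$\|W^{(\ell)}\mathbf v\|\le\|W\|\,\|\mathbf v\|_\infty. \tag{1}$$

The remaining natural reading of $\|A\|_1$, the largest absolute column sum, is treated at the end of Appendix A.

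**Linear Abstraction.** Each layer is partitioned into a basis $B^{(\ell)}$ and a set $I^{(\ell)}$ of replaced neurons, with $I^{(L)}=\emptyset$. Each $i\in I^{(\ell)}$ has real coefficients $\alpha^{(\ell)}_{i,t}$ for $t\in B^{(\ell)}$. A retained neuron that occurs in no combination counts as a basis neuron with coefficients zero. The abstraction $\tilde N$ evaluates only the basis neurons, using their original biases and the outgoing weights

$$\tilde W^{(\ell)}_{*,t}=W^{(\ell)}_{*,t}+\sum_{i\in I^{(\ell)}}\alpha^{(\ell)}_{i,t}W^{(\ell)}_{*,i}\qquad(t\in B^{(\ell)}). \tag{2}$$

**The Printed Guarantee.** Let $X$ be a set of inputs. Theorem 1 of [2] assumes that there are $\epsilon^{(\ell)},\eta^{(\ell)}\ge0$ such that, for all $\ell<L$ and $\mathbf x\in X$,

$$\Big|z_i^{(\ell)}(\mathbf x)-\sum_{t\in B^{(\ell)}}\alpha^{(\ell)}_{i,t}z^{(\ell)}_t(\mathbf x)\Big|\le\epsilon^{(\ell)}\quad\text{for all } i\in I^{(\ell)}, \tag{A1}$$

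$$\Big\|\sum_{i\in I^{(\ell)}}W^{(\ell)}_{*,i}\sum_{t\in B^{(\ell)}}\alpha^{(\ell)}_{i,t}\Big\|\le\eta^{(\ell)}. \tag{P2}$$

We have read the bars around the vector in (P2) as the norm $\|\cdot\|$. For $p=\infty$ this is the componentwise reading. Put

$$\epsilon=\max_\ell\epsilon^{(\ell)},\qquad \eta=\max_\ell\eta^{(\ell)},\qquad a=\lambda(\|W\|+\eta),\qquad b=\lambda\|W\|\epsilon.$$

The claimed conclusion is that, for all $\mathbf x\in X$,

$$\|\tilde N(\mathbf x)-N(\mathbf x)\|\le b\,\frac{1-a^{L-1}}{1-a}=b\,(1+a+\dots+a^{L-2}). \tag{3}$$

For $a=1$, the last expression is meant.

## 3 Error of Linear Abstraction

Assumption (P2) holds with $\eta=0$ whenever the coefficients of each replaced neuron sum to zero, however large they are. This is enough to break (3).

**Example.** Let $M>1$ and $X=\{0,M\}$, and let $\phi$ be ReLU. Consider the following network with one input neuron and $L=4$.

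| Neuron | Definition | Values on $X$ |
|---|---|---|
| $z^{(2)}_1$ | $\phi(x)$ | $(0,M)$ |
| $z^{(2)}_2$ | $\phi(1-x/M)$ | $(1,0)$ |
| $z^{(3)}_1$ | $\phi(2z^{(2)}_1+z^{(2)}_2)$ | $(1,2M)$ |
| $z^{(3)}_2$ | $\phi(2z^{(2)}_1)$ | $(0,2M)$ |
| $z^{(3)}_3$ | $\phi(M-z^{(2)}_1)$ | $(M,0)$ |
| output | $\phi(z^{(3)}_3)$ | $(M,0)$ |

Replace $z^{(2)}_2$ by $0\cdot z^{(2)}_1$, and $z^{(3)}_3$ by $Mz^{(3)}_1-Mz^{(3)}_2$. On $X$, the first replacement is off by at most $1$ and the second is exact. Thus (A1) and (P2) hold with $\epsilon=1$ and $\eta=0$. We have $\lambda=1$ and $\|W\|\le6$, so (3) promises an error of at most $6(1+6+36)=258$.

In $\tilde N$, however, the two basis neurons of layer 3 compute the same function, so the output is always $0$. Since $N(0)=M$, the error is $M$, and (3) fails for $M>258$.

No other choice of norms helps, because the dimensions are fixed and all weights of $N$ lie in $[-2,2]$. Nor does it help to restrict the theorem to the selection rules of [2]. In each hidden layer we removed the neuron of least variance, and the coefficients are the unique optimum for both the $L_1$- and the $L_2$-distance.

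### 3.1 The Corrected Guarantee

In the example, the two basis neurons of layer 3 inherit different errors. The second assumption has to allow for this, so we require

$$\Big\|\sum_{i\in I^{(\ell)}}W^{(\ell)}_{*,i}\sum_{t\in B^{(\ell)}}\alpha^{(\ell)}_{i,t}\,\sigma_t\Big\|\le\eta^{(\ell)}\quad\text{for all }\sigma\in[-1,1]^{B^{(\ell)}}. \tag{A2}$$

The printed (P2) is the case $\sigma=(1,\dots,1)$. To see the difference concretely, let $c_{s,t}=\sum_i W^{(\ell)}_{s,i}\alpha^{(\ell)}_{i,t}$ be the change that (2) makes to the weight from $t$ to $s$. For $p=\infty$, (P2) asks that $|\sum_t c_{s,t}|\le\eta^{(\ell)}$ for each $s$, and (A2) asks that $\sum_t|c_{s,t}|\le\eta^{(\ell)}$.

**Theorem 1 (Corrected Over-approximation Guarantee).** *Suppose that (A1) and (A2) hold for all $\ell<L$ and $\mathbf x\in X$. Then, for all $\mathbf x\in X$,*

$$\|\tilde N(\mathbf x)-N(\mathbf x)\|\le b\,(1+a+\dots+a^{L-2}).$$

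*If $\lambda\|W\|\ge1$, the error is even bounded by the last term $b\,a^{L-2}$ alone.*

The idea is that the error of a replaced neuron is its own residual plus the linear combination of the basis errors. Assumption (A1) controls the first part and (A2) the second. The complete proof is in Appendix A.

**Comparison to Earlier Proofs.** The proof in [2, App. B] expands and regroups the modified weights. On the way, it replaces each $\tilde z_t$ by $z_t+\delta$ inside a norm, where $\delta$ bounds the errors. This step is invalid when the factors $c_{s,t}$ have different signs. The estimate needed at that point is exactly (A2).

The perturbation lemma of [7] does not yield the theorem. Its bound depends on the size of the input and of the weight change, and these can be large even if $\epsilon=0$. Its method can be adapted: one adds and subtracts a mixed term $\tilde W\mathbf z$, bounds the norm of $\tilde W$, and rewrites $(\tilde W-W)\mathbf z$ in terms of the residuals. Our proof keeps the induction over layers but replaces these three steps by one substitution. Moreover, basis errors and residuals then occupy different coordinates of a single vector. We pay for their maximum instead of their sum, which gives the sharper bound.

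### 3.2 Weakening the Assumptions

When does (3) hold without (A2)? Given $\eta\ge0$, call layer $\ell$ *admissible* if

$$\Big\|\sum_{t\in B^{(\ell)}}\tilde W^{(\ell)}_{*,t}\,\sigma_t\Big\|\le\|W\|+\eta\quad\text{for all }\sigma\in[-1,1]^{B^{(\ell)}}.$$

**Proposition 1 (Admissible Layers).** *If (A1) holds and all layers $\ell<L$ are admissible, then (3) holds. A layer is admissible in each of the following cases:*

1. *It satisfies (A2).*
2. *It satisfies (P2), and for each $s$ the numbers $c_{s,t}$ are all nonnegative or all nonpositive.*
3. *It satisfies $\sum_t|\alpha^{(\ell)}_{i,t}|\le1$ for every $i\in I^{(\ell)}$.*

The printed statement is therefore correct when every layer falls under Case 2 or 3. Case 3 includes replacement by a single representative, as in [1]. Conversely, one inadmissible layer is enough to break the bound in general.

**Proposition 2 (Optimality).** *Use $p=\infty$ and the row-sum norm. Let $w>0$ and $\eta\ge0$ satisfy $w+\eta\ge1$. Take any layer, with its basis and coefficients, whose weight matrix has norm at most $w$ and which is not admissible for $\|W\|=w$.*

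*Then it occurs as layer $L-1$ of a network with identity activations and $\|W\|=w$ that satisfies (A1) and violates (3). All earlier layers of this network are admissible and satisfy (P2).*

Finally, (A1) refers to the activations of the original network, as [2, App. B] makes explicit. If the activations are recomputed while abstracting from input to output, no second assumption is needed.

**Proposition 3 (Sequential Replacement).** *Suppose that, for each $\ell<L$, (A1) holds for the activations of the network in which exactly the layers before $\ell$ have been abstracted. Then (3) holds with $\eta=0$, and hence with every $\eta\ge0$.*

The three propositions are proved in Appendices B to D.

## 4 Conclusions

The error bound of Chau et al. fails as printed, but holds with the same constants once its second assumption covers errors of arbitrary sign. Running the abstraction on the original weights reduces the proof to one substitution and a linear recurrence. To obtain a valid bound in the maximum norm, an implementation can either sum the weight changes in absolute value or measure the residuals sequentially.

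# Appendix

We fix $\mathbf x\in X$ and drop the superscript $(\ell)$ where the layer is clear. The index $t$ ranges over $B^{(\ell)}$ and $i$ over $I^{(\ell)}$. The constant $\|W\|$ remains the maximum over all layers.

## A Proof of Theorem 1

Extend the activations of $\tilde N$ to the replaced neurons by $\tilde z_i:=\sum_t\alpha_{i,t}\tilde z_t$. By (2), we have $\sum_t\tilde W_{*,t}\tilde z_t=W\tilde{\mathbf z}$, so both networks now use the same weights and biases.

Let $\mathbf e=\tilde{\mathbf z}-\mathbf z$, and let $\delta_\ell$ be the norm of its restriction to $B^{(\ell)}$. Then $\delta_1=0$, the output error is $\delta_L$, and Lipschitz continuity gives $\delta_{\ell+1}\le\lambda\|W\mathbf e\|$.

A replaced neuron has error $e_i=r_i+\sum_t\alpha_{i,t}e_t$, where $r_i=\sum_t\alpha_{i,t}z_t-z_i$. Substituting this gives

$$W\mathbf e=W\mathbf u+\sum_iW_{*,i}\sum_t\alpha_{i,t}e_t,\qquad\text{where } u_t=e_t,\ u_i=r_i. \tag{4}$$

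We have $|e_t|\le\delta_\ell$, and $|r_i|\le\epsilon$ by (A1). Apply (1) to the first term and (A2), scaled by $\delta_\ell$, to the second:

$$\delta_{\ell+1}\le\lambda\|W\|\max(\delta_\ell,\epsilon)+\lambda\eta\,\delta_\ell\le a\,\delta_\ell+b. \tag{5}$$

Since $\delta_1=0$, it follows that $\delta_L\le b(1+a+\dots+a^{L-2})$.

If $\lambda\|W\|\ge1$, then $a\ge1$ and $b\ge\epsilon$. Starting from $\delta_2\le b$, the first inequality in (5) then gives $\delta_\ell\le b\,a^{\ell-2}$ by induction. ∎

**The Column-Sum Norm.** If $\|A\|_1$ is read as the largest absolute column sum, (3) fails for a second, independent reason. Take a ReLU network with $L=3$ and one output neuron. Give two hidden neurons bias $1$ and outgoing weight $1/2$, and let all other weights and biases be zero. Replace these two neurons using coefficients zero. Then $\epsilon=1$, $\eta=0$ and $a=b=1/2$, so the bound is $3/4$, while the error is $1$.

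For this norm, one should take $p=1$ and let $\epsilon$ bound $\sum_i|r_i|$. Then $\|W\mathbf u\|\le\|W\|(\delta_\ell+\epsilon)$, and (4) together with (A2) again gives (3).

## B Proof of Proposition 1

By (2), identity (4) can be written as

$$W\mathbf e=\sum_t\tilde W_{*,t}e_t+\sum_iW_{*,i}r_i.$$

In an admissible layer, this vector has norm at most $(\|W\|+\eta)\delta_\ell+\|W\|\epsilon$. Hence $\delta_{\ell+1}\le a\delta_\ell+b$, and (3) follows.

For the three cases, let $\sigma\in[-1,1]^{B}$ and $C=(c_{s,t})$.

1. We have $\sum_t\tilde W_{*,t}\sigma_t=\sum_tW_{*,t}\sigma_t+C\sigma$. By (1) and (A2), the two terms have norms at most $\|W\|$ and $\eta$.
2. For each $s$, we have $|(C\sigma)_s|\le\sum_t|c_{s,t}|=|\sum_tc_{s,t}|$. Thus (P2) implies (A2).
3. We have $\sum_t\tilde W_{*,t}\sigma_t=W\mathbf v$, where $v_t=\sigma_t$ and $v_i=\sum_t\alpha_{i,t}\sigma_t$. Since $\|\mathbf v\|_\infty\le1$, the claim follows from (1). ∎

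## C Proof of Proposition 2

Take $\epsilon=1$, so that $a=w+\eta$ and $b=w$. For the given layer, choose $\sigma\in[-1,1]^B$ with $\kappa:=\|\sum_t\tilde W_{*,t}\sigma_t\|>a$.

Let $L\ge4$. Each of the layers $1,\dots,L-2$ has three neurons, and the third is replaced using the coefficients $\frac a{2w}$ and $-\frac a{2w}$. Only the third neuron has nonzero outgoing weights. These are $w(1,-1,0)^\intercal$, except in layer $L-2$, where they are $w\sigma$ towards the basis of layer $L-1$ and zero elsewhere. All these layers are admissible and satisfy (P2), and $\|W\|=w$.

Let $X=\{(0,0,-1)\}$. Choose the biases so that the activations of $N$ are $(0,0,-1)$ in the layers up to $L-2$, and zero in layer $L-1$. The residuals $r_i$ are then $1$ and $0$ respectively, so (A1) holds.

Define $D_1=0$ and $D_{\ell+1}=aD_\ell+b$, so that $D_L$ is the bound in (3). If the basis errors in a layer $\ell\le L-2$ are $(D_\ell,-D_\ell)$, then

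$$we_3=w\Big(1+\frac aw D_\ell\Big)=D_{\ell+1}.$$

By induction, the basis errors in layer $L-1$ are $D_{L-1}\sigma$, and the output error is $\kappa D_{L-1}$. Since $a\ge1$ and $b>0$, we have $D_{L-1}\to\infty$ as $L\to\infty$. Hence $\kappa D_{L-1}>aD_{L-1}+b=D_L$ for large $L$. ∎

## D Proof of Proposition 3

Let $\tilde{\mathbf z}$ be as in Appendix A. The activations named in the proposition are

$$\hat{\mathbf z}^{(1)}=\mathbf x,\qquad \hat{\mathbf z}^{(\ell+1)}=\phi\big(W^{(\ell)}\tilde{\mathbf z}^{(\ell)}+\mathbf b^{(\ell+1)}\big).$$

They agree with $\tilde{\mathbf z}$ on the basis and, by assumption, differ from it by at most $\epsilon$ at each replaced neuron. With $\hat\delta_\ell=\|\hat{\mathbf z}^{(\ell)}-\mathbf z^{(\ell)}\|$, we therefore have $\|\mathbf e\|_\infty\le\hat\delta_\ell+\epsilon$. By (1),

$$\hat\delta_{\ell+1}\le\lambda\|W\mathbf e\|\le\lambda\|W\|\,\hat\delta_\ell+b.$$

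Since $\hat\delta_1=0$ and $\hat\delta_L$ is the output error, (3) holds with $\eta=0$. ∎
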